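# Pilot estimators with an unknown fourth moment: the missing patterns that allow adaptive estimation of sparse covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholded pilot estimators of a sparse covariance matrix do not need the sparsity level, but they are tuned with a bound on the fourth moments. We determine, for arbitrary patterns of missing entries, when this bound can be dispensed with. Let $n^*_{\min}$ be the smallest pairwise sample size, and let $n^*_T$ count the samples that contain at least one variable of a set $T$. The usual rate in probability is attainable without the bound if and only if $n^*_T/n^*_{\min}\to\infty$ for certain sets $T$. These are all nonempty sets under the $l_1$ norm, all sets of diverging size under the spectral norm, and all sets containing a positive fraction of the variables under the Frobenius norm. For the last two norms we also find, up to constants and for every pattern, the factor that is lost when only a loose bound is available. The answers are not determined by the pairwise sample sizes.

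**Keywords:** sparse covariance matrix; incomplete data; generalized pilot estimator; adaptation; missing pattern

**Mathematics Subject Classification:** 62H12, 62C20, 62D10

## 1. Introduction

Consider a random vector $\mathbf X=(X_1,\dots,X_p)^\top$ whose covariance matrix $\mathbf\Sigma=(\sigma_{uv})$ is sparse. Thresholding estimators of $\mathbf\Sigma$ were analysed by Bickel and Levina [1], Cai and Liu [2] and Cai and Zhou [3]. Cai and Zhang [4] allowed missing entries, and Avella-Medina et al. [5] allowed heavy tails by thresholding a robust pilot estimator. Li and Wang [6] treated both difficulties together.

We use their model. The vectors $\mathbf X_1,\dots,\mathbf X_n$ are independent copies of $\mathbf X$, and $S_{iu}\in\{0,1\}$ indicates whether $X_{iu}$ is observed. Write $X^*_{iu}=X_{iu}S_{iu}$.

**Assumption 1.1.** *The pattern $\mathbf S=(S_{iu})$ is independent of $\mathbf X_1,\dots,\mathbf X_n$.*

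We condition on $\mathbf S$ throughout, and put
$$n^*_{uv}=\sum_{i}S_{iu}S_{iv},\qquad m=n^*_{\min}=\min_{u,v}n^*_{uv},\qquad \tau=\sqrt{(\log p)/m}.$$
Let $\mathcal P(s,k)$ be the class of distributions with $\max_u\mathbb E X_u^4\le k^4$, $\min_u\sigma_{uu}\ge1/2$ and
$$\mathbf\Sigma\in\mathcal H(s):=\Big\{\mathbf\Sigma>0:\ \max_v\sum_{u}\min\Big\{\sqrt{\sigma_{uu}\sigma_{vv}},\frac{|\sigma_{uv}|}{\sqrt{(\log p)/n}}\Big\}\le s\Big\}.$$
The constant $1/2$ only fixes the scale. With probability $1-O(p^{-L})$, the estimators of [6] have error of order $sk^2\tau$ in the $l_1$ and spectral norms. For bounded variances, their error in the normalized Frobenius norm is of order $\sqrt s\,k^2\tau$. They do not use $s$, but their truncation levels and their threshold depend on $k$.

The goal of this paper is to answer the following question: *for which missing patterns can these rates be reached without knowing $k$?*

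The pattern matters for the following reason. An event of probability $\tau^2$ may never occur among $m$ samples, and yet it can shift a whole block of covariances by an amount of order $k^2\tau$. Samples that contain only a part of the block do not increase $m$, but they can reveal the event. The relevant quantities turn out to be
$$n^*_T=\#\{i:\ S_{iu}=1\text{ for some }u\in T\},\qquad r_T=\sqrt{m/n^*_T}\le1,$$
where $T$ is a nonempty subset of $[p]=\{1,\dots,p\}$.

Theorem 3.3 gives the characterization stated in the abstract. Theorem 3.4 shows that if one only knows $k\le K$, where $K^4\tau\le1$, the unavoidable loss in the spectral norm is a factor of exact order
$$1\vee\max_{|T|\le K^2}|T|\,r_T .$$
For instance, when each entry is observed independently with probability $\rho$, this factor is $1\vee\rho K^2$.

Minsker [7] and Ke et al. [8] choose truncation levels from the data. A calibrated pilot does not settle our question, because the threshold requires an upper bound on the pilot's error. The data-driven thresholds of [2] and [4] are analysed under more than four moments and under sub-Gaussian tails, respectively. Comminges et al. [9] adapt to sparsity and noise level in a sequence model whose noise is i.i.d. across coordinates. Jain et al. [10] show that robust estimation can adapt to one unknown parameter but not always to two. Ma et al. [11] show that confidence intervals from incomplete data cannot in general adapt to tail conditions. To our knowledge, the dependence of adaptivity on the combinatorial structure of the pattern has not been studied.

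We borrow three ideas. Lower bounds from unseen rare events go back to Bahadur and Savage [12]; see also Devroye et al. [13]. The allocation in Lemma 2.2 is the balanced load of Hajek [14]. The final selection step follows Goldenshluger and Lepski [15].

Section 2 constructs pilot estimators for trial values of $k$, together with tests of these values. Section 3 proves the upper and lower bounds in probability, and Section 4 treats expectation. Section 5 applies the results to particular patterns.

Throughout, $L\ge1$ is fixed, $p\ge5$, $\tau\le1/20$ and $\log m\le p$. Constants in $\lesssim$ and $\asymp$ depend only on $L$. The $l_1$ operator norm and the spectral norm are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\cdot\|_F$ is the Frobenius norm *divided by* $\sqrt p$. We set $\phi_1(x)=\phi_2(x)=x$, $\phi_F(x)=\sqrt x$, and
$$r_{\max}=\max_u r_{\{u\}},\qquad \bar r=\max_T r_T\sqrt{|T|/p},\qquad \Delta_A(k)=\max_T|T|\,(k^2r_T-A)_+ .$$

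## 2. Generalized pilot estimators with a trial moment bound

For $I\subseteq[n]$, let $n^*_{uv}(I)$ and $n^*_T(I)$ be the counts restricted to the samples in $I$. Put $t_0=\lceil1/\tau\rceil$.

**Lemma 2.1.** *There is a partition $[n]=I_1\cup I_2$ such that $n^*_{uv}(I_1)\ge m/3$ for all $u,v$, and $n^*_T(I_2)\ge n^*_T/3$ whenever $|T|\le t_0$.*

*Proof.* Assign the samples by fair coin tosses. By Hoeffding's inequality, each requirement fails with probability at most $e^{-m/18}=p^{-1/(18\tau^2)}\le p^{-t_0-1}$. There are at most $2p^{t_0}$ requirements. □

Fix such a partition. The *trial values* are the numbers $q\in\{1,2,4,\dots\}$ with $q\le2\tau^{-1/2}$. There are at most $p$ of them. For each one, let $\lambda_q=q^2\tau$ and form a truncated mean pilot as in [6]:
$$\tilde\mu_u=\frac{\sum_{i\in I_1}X^*_{iu}\mathbf 1\{|X^*_{iu}|\le q/\tau\}}{n^*_{uu}(I_1)},\qquad
\tilde\mu_{uv}=\frac{\sum_{i\in I_1}X^*_{iu}X^*_{iv}\mathbf 1\{|X^*_{iu}X^*_{iv}|\le q^2/\tau\}}{n^*_{uv}(I_1)},$$
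and $\tilde\sigma_{uv}=\tilde\mu_{uv}-\tilde\mu_u\tilde\mu_v$. Define
$$N_u=\{v:|\tilde\sigma_{uv}|>\delta\lambda_q\},\qquad D_q=1\vee\max_u|N_u|,$$
where $\delta=\delta(L)$ is specified in Lemma 2.3. Note that $v\in N_u$ if and only if $u\in N_v$.

To test $q$ on a set of variables, we share the samples among these variables. Let $N\subseteq[p]$ and $I\in\{I_2,[n]\}$. Consider weights $g_{iv}\ge0$ ($i\in I$, $v\in N$) that vanish when $S_{iv}=0$ and satisfy $\sum_vg_{iv}=1$ for every sample containing a variable of $N$. Fix weights that minimize $\sum_vg_v^2$, where $g_v=\sum_ig_{iv}$. List $N$ as $v_1,v_2,\dots$ in nondecreasing order of $g_v$.

**Lemma 2.2.** *For each $h\le|N|$ there is $T\subseteq N$ with $|T|\ge h$ and $g_{v_h}\ge n^*_T(I)/|T|>0$.*

*Proof.* Take $T=\{v\in N:g_v\le g_{v_h}\}$. A sample containing a variable of $T$ gives no weight to $N\setminus T$, since moving a little of that weight into $T$ would decrease $\sum_v g_v^2$. Hence $n^*_T(I)=\sum_{v\in T}g_v\le|T|g_{v_h}$. □

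**Definition 2.1.** *The pair $(N,I)$ passes at $q$ if, for every $j\le|N|$,*
$$Z_j:=\sum_{i\in I}\sum_{h\le j}g_{iv_h}\min\Big\{1,\frac{(X^*_{iv_h})^4\log p}{j\,g_{v_h}q^4}\Big\}\le(L+7)\log p .$$
*The value $q$ is accepted if $([p],[n])$ passes and, for every $u$, both $(\{u\},[n])$ and $(N_u,I_2)$ pass.*

In the rest of this section the distribution belongs to $\mathcal P(s,k)$, with $s\ge1$ and $1\le k\le\tau^{-1/2}$. Let $q^*$ be the trial value in $[k,2k)$, and let $\lambda_k=k^2\tau$. The definition of the class gives
$$\max_u\sum_v\min\{1,|\sigma_{uv}|/\lambda\}\le2s\qquad\text{for all }\lambda\ge\tau.\tag{2.1}$$
The following quantities refer to a fresh copy of $\mathbf X$, with the data held fixed:
$$b_{uv}=\mathbb E\,X_uX_v\mathbf 1\{|X_uX_v|>q^2/\tau\},\qquad \kappa_v(B)=\mathbb E\,X_v^4\mathbf 1_{B^c},\qquad B_{h,j}=\{X_{v_h}^4\log p>j\,g_{v_h}q^4\}.$$

**Lemma 2.3.** *There are a constant $C_0=C_0(L)$ and an event $\Omega$ with $\mathbb P(\Omega)\ge1-p^{-L}$ on which the following statements hold, with $\delta=C_0+1$.*

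*(i) For every accepted $q$, every pair $(N,I)$ tested at $q$ and every $j\le|N|$,*
$$\sum_{h\le j}g_{v_h}\mathbb P(B_{h,j})\lesssim\log p,\qquad\sum_{h\le j}\kappa_{v_h}(B_{h,j})\lesssim jq^4.\tag{2.2}$$

*(ii) For every accepted $q$ and all $u,v$,*
$$\mathbb P\{|X_uX_v|>q^2/\tau\}\lesssim\tau^2,\qquad|\tilde\sigma_{uv}-\sigma_{uv}+b_{uv}|\lesssim\lambda_q,\qquad|b_{uv}|\lesssim\lambda_q+r_{\max}\lambda_k.\tag{2.3}$$
*In particular, $|\tilde\sigma_{uv}-\sigma_{uv}|\le C_0(\lambda_q\vee\lambda_k)$.*

*(iii) The value $q^*$ is accepted, and $D_{q^*}\le2s$.*

*Proof.* Put $x=(L+5)\log p$. Each $Z_j$ is a sum of independent variables with values in $[0,1]$. For the pairs $(N_u,I_2)$ this holds conditionally on the samples in $I_1$, and expectations are understood conditionally. The bounds $\mathbb Ee^{Z_j}\le e^{2\mathbb EZ_j}$ and $\mathbb Ee^{-Z_j}\le e^{-\mathbb EZ_j/2}$ give
$$\tfrac12\mathbb EZ_j-x\le Z_j\le2\mathbb EZ_j+x\tag{2.4}$$
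with probability at least $1-2e^{-x}$.

Each $\tilde\mu_u$ and $\tilde\mu_{uv}$ is an average $\bar Y$ of at least $m/3$ independent copies of a variable $Y$ with $|Y|\le a$, where $a$ is the truncation level. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\bar Y-\mathbb EY|\lesssim\tau(\mathbb EY^2)^{1/2}+a\tau^2.\tag{2.5}$$
Let $\Omega$ be the event that all these inequalities hold for all trial values. Then $\mathbb P(\Omega^c)\le8p^3e^{-x}\le p^{-L}$.

(i) We have
$$\mathbb EZ_j=\sum_{h\le j}\Big\{g_{v_h}\mathbb P(B_{h,j})+\frac{\log p}{jq^4}\,\kappa_{v_h}(B_{h,j})\Big\}.$$
Acceptance and (2.4) imply $\mathbb EZ_j\lesssim\log p$, which gives (2.2).

(ii) Applied to $(\{u\},[n])$, (2.2) provides an event $G_u$ with $\mathbb P(G_u)\lesssim r_{\max}^2\tau^2$ and $\kappa_u(G_u)\lesssim q^4$. By Markov's inequality, $\mathbb P\{X_u^2>q^2/\tau\}\lesssim\tau^2$. This proves the first bound in (2.3).

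Next, $\mathbb EX_u^2\lesssim q^2+k^2\tau\lesssim q^2$. So $|\mathbb EX_u|\lesssim q$, the bias of $\tilde\mu_u$ is at most $\tau\mathbb EX_u^2/q\lesssim q\tau$, and (2.5) gives $|\tilde\mu_u-\mathbb EX_u|\lesssim q\tau$. The truncated product has second moment at most
$$q^4\tau^{-2}\,\mathbb P(G_u\cup G_v)+\{\kappa_u(G_u)\kappa_v(G_v)\}^{1/2}\lesssim q^4 .$$
Together with (2.5), these facts prove the second bound.

For any events $B,B'$, Hölder's inequality on $B\cup B'$ and on its complement, combined with the first bound, yields
$$|b_{uv}|\lesssim k^2\{\mathbb P(B)+\mathbb P(B')\}^{1/2}+\tau\{\kappa_u(B)\kappa_v(B')\}^{1/4}.\tag{2.6}$$
The choice $B=G_u$, $B'=G_v$ proves the third bound. None of these constants depends on $\delta$.

(iii) For $q\ge k$ we have $\mathbb EZ_j\le(k/q)^4\log p\le\log p$. Hence $q^*$ is accepted, by (2.4). At $q^*$, part (ii) shows that $v\in N_u$ implies $|\sigma_{uv}|\ge\tau$. Now apply (2.1). □

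An accepted value may be far below $k$, so individual entries of the pilot may have errors much larger than $\lambda_q$. The next theorem controls the combined effect of these errors on the selected entries.

**Theorem 2.1.** *Let $q$ be accepted, $D=D_q$, and $\mathbf E_q=\big((\tilde\sigma_{uv}-\sigma_{uv})\mathbf 1\{v\in N_u\}\big)$. On $\Omega$,*

*(i) $\|\mathbf E_q\|_1\lesssim D(\lambda_q+r_{\max}\lambda_k)$;*

*(ii) $\|\mathbf E_q\|_2\lesssim D\lambda_q+\Phi\lambda_k$, where $\Phi=\max_{|T|\le D}|T|\sqrt{m/n^*_T(I_2)}$;*

*(iii) $\|\mathbf E_q\|_F\lesssim\sqrt D(\lambda_q+\bar r\lambda_k)$.*

*Proof.* The matrix $M_{uv}=\mathbf 1\{v\in N_u\}$ is symmetric and has at most $D$ ones in each row. By the second bound in (2.3), it suffices to prove the statements for $(b_{uv}M_{uv})$. Part (i) then follows from the third bound.

(ii) We first attach one exceptional event to each variable. For an event $B$, let
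$$z_v(B)=\max\Big\{\frac{D\sqrt{\mathbb P(B)}}{\tau\Phi},\ \frac{\kappa_v(B)}{q^4}\Big\}>0 .$$
Among the finitely many events $B_{h,j}$ with $v_h=v$ that arise in the tests at $q$, let $B_v$ minimize $z_v(B)$. Write $z_v=z_v(B_v)$. The event $G_v$ is a candidate and $\Phi\le\sqrt3D$, so
$$z_v\lesssim D/\Phi.\tag{2.7}$$
We claim that, for every $u$ and every $z>0$,
$$\#\{v\in N_u:z_v>z\}\lesssim D/z.\tag{2.8}$$

Consider the pair $(N_u,I_2)$. Since $n_T^*(I_2)\ge m|T|^2/\Phi^2$ for $T\subseteq N_u$, Lemma 2.2 gives $g_{v_h}\ge mh/\Phi^2$. Let $J$ consist of $|N_u|$ and the powers of two below it. Let $j(h)$ be the least element of $J$ that is at least $h$, so that $j(h)<2h$, and put $B'_h=B_{h,j(h)}$. Summing (2.2) over $j\in J$, we obtain for every $y>0$
$$\sum_h\kappa_{v_h}(B'_h)\lesssim Dq^4,\qquad\sum_{h>y}\mathbb P(B'_h)\lesssim\sum_{j\in J,\,j>y}\frac{\Phi^2\log p}{mj}\lesssim\frac{\tau^2\Phi^2}{y}.$$
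Take $y=D/z$. If $z_{v_h}>z$, then either $h\le y$, or $\kappa_{v_h}(B'_h)>zq^4$, or $h>y$ and $\mathbb P(B'_h)>\tau^2\Phi^2/y^2$. Each alternative holds for $O(y)$ indices. This proves (2.8).

Thus the $j$-th largest value of $z_v$ over $N_u$ is at most $CD/j$. Comparing sums with integrals, and using $|N_u|\le D$ and (2.7), we get
$$\sum_{v\in N_u}z_v^{1/2}\lesssim D,\qquad\sum_{v\in N_u}z_v^2\lesssim\frac{D^2}{\Phi},\qquad\sum_{v\in N_u}(z_u\wedge z_v)z_v^{1/2}\lesssim Dz_u^{1/2}.\tag{2.9}$$

Now split $b_{uv}$ according to which of $B_u$ and $B_v$ occur, and apply Hölder's inequality with exponents $4,4,2$. When neither occurs, use the first bound in (2.3). The result is
$$|b_{uv}|\lesssim\frac{\Phi\lambda_k}{D}(z_u\wedge z_v)+\frac{\Phi\sqrt{\lambda_k\lambda_q}}{D}\big(z_uz_v^{1/4}+z_vz_u^{1/4}\big)+\lambda_q(z_uz_v)^{1/4}.\tag{2.10}$$
It remains to bound the spectral norm of each term multiplied by $M_{uv}$.

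By the Schur test with weights $z_v^{1/2}$ and the last bound in (2.9), the first term contributes $O(\Phi\lambda_k)$. For the other terms, the Cauchy–Schwarz inequality gives
$$\|(\alpha_u\beta_vM_{uv})\|_2^2\le\Big(\max_v\sum_{u\in N_v}\alpha_u^2\Big)\Big(\max_u\sum_{v\in N_u}\beta_v^2\Big).$$
By (2.9), the second term contributes $O(\sqrt{\Phi\lambda_k\cdot D\lambda_q})$ and the third contributes $O(D\lambda_q)$. This proves (ii).

(iii) For the pair $([p],[n])$, Lemma 2.2 gives $g_v\ge m/(p\bar r^2)$ for all $v$. So (2.2) with $j=p$ provides events $F_v$ with $\sum_v\mathbb P(F_v)\lesssim p\bar r^2\tau^2$ and $\sum_v\kappa_v(F_v)\lesssim pq^4$. By (2.6),
$$\frac1p\sum_{u,v}b_{uv}^2M_{uv}\lesssim\frac Dp\sum_v\{k^4\mathbb P(F_v)+\tau^2\kappa_v(F_v)\}\lesssim D(\bar r^2\lambda_k^2+\lambda_q^2).\qquad\square$$

## 3. Convergence rates in terms of probability

For $\omega\in\{1,2,F\}$, let $\mathcal E_\omega(\hat{\mathbf\Sigma};s,k)$ be the least $x$ such that
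$$\sup_{\mathcal P(s,k)}\mathbb P\{\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\omega>x\}\le p^{-L}.$$
Let $\hat{\mathbf\Sigma}_q=(\tilde\sigma_{uv}\mathbf 1\{v\in N_u\})$ be the thresholded pilot at $q$. Fix a number $A\ge1$, the factor we are prepared to lose for light-tailed data. We use the condition
$$k^2r_{\max}\le A\ \text{ if }\omega=1,\qquad\tau\Delta_A(k)\le1\ \text{ if }\omega=2,\qquad k^2\bar r\le A\ \text{ if }\omega=F.\tag{3.1}$$

**Lemma 3.1.** *There is $C_1=C_1(L)$ such that, under (3.1) and on $\Omega$, every accepted $q\le q^*$ satisfies $\|\hat{\mathbf\Sigma}_q-\mathbf\Sigma\|_\omega\le U+W_q$, where*
$$U=C_1\big\{\phi_\omega(s)\lambda_k+\tau\Delta_A(k)\mathbf 1\{\omega=2\}\big\},\qquad W_q=C_1A\,\phi_\omega(D_q)\lambda_q .$$

*Proof.* If $v\notin N_u$, then $|\sigma_{uv}|\lesssim\lambda_k$ by Lemma 2.3(ii). By (2.1), the discarded entries form a symmetric matrix of norm $O(\phi_\omega(s)\lambda_k)$. The remaining error is $\mathbf E_q$. For $\omega=1$ and $\omega=F$, the claim follows from Theorem 2.1, (3.1) and $\tau\le\lambda_q$.

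For $\omega=2$ it suffices to show that $k^2\Phi\lesssim AD_q+\Delta_A(k)$. If $|T|\le t_0$, Lemma 2.1 gives
$$k^2|T|\sqrt{m/n^*_T(I_2)}\le\sqrt3\,\{A|T|+\Delta_A(k)\}.$$
If $|T|>t_0$, we apply this inequality to a subset of size $t_0$. Since $\Delta_A(k)\le t_0$, we obtain $k^2\sqrt{m/n^*_T(I_2)}\le2\sqrt3A$. □

The numbers $W_q$ are observable. Let $\hat q$ minimize
$$\Gamma(q)=W_q+\max_{q'\le q}\big(\|\hat{\mathbf\Sigma}_q-\hat{\mathbf\Sigma}_{q'}\|_\omega-W_{q'}\big)_+ ,$$
where $q$ and $q'$ run over the accepted values. Define $\hat{\mathbf\Sigma}^{A,\omega}=\hat{\mathbf\Sigma}_{\hat q}$, or zero if no value is accepted. This estimator uses neither $s$ nor $k$.

**Theorem 3.1.** *For every pattern and all $A\ge1$, $s\ge1$ and $1\le k\le\tau^{-1/2}$:*

*(i) $\mathcal E_1(\hat{\mathbf\Sigma}^{A,1};s,k)\lesssim Ask^2\tau$ if $k^2r_{\max}\le A$;*

*(ii) $\mathcal E_2(\hat{\mathbf\Sigma}^{A,2};s,k)\lesssim Ask^2\tau+\tau\Delta_A(k)$ if $\tau\Delta_A(k)\le1$;*

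*(iii) $\mathcal E_F(\hat{\mathbf\Sigma}^{A,F};s,k)\lesssim A\sqrt s\,k^2\tau$ if $k^2\bar r\le A$.*

*Proof.* Work on $\Omega$. Lemma 3.1 gives $\Gamma(\hat q)\le\Gamma(q^*)\le2U+2W_{q^*}$. If $\hat q\le q^*$, the error is at most $U+W_{\hat q}\le U+\Gamma(\hat q)$. If $\hat q>q^*$, then $\|\hat{\mathbf\Sigma}_{\hat q}-\hat{\mathbf\Sigma}_{q^*}\|_\omega\le\Gamma(\hat q)+W_{q^*}$. In both cases the error is at most $3U+4W_{q^*}$. Finally, $W_{q^*}\lesssim A\phi_\omega(s)\lambda_k$ by Lemma 2.3(iii). □

The lower bounds rest on the next lemma. In it, a sparse heavy-tailed distribution imitates a less sparse light-tailed one.

**Lemma 3.2.** *Let $\hat{\mathbf\Sigma}$ be any estimator, and write $\mathcal E_\omega(s,k)=\mathcal E_\omega(\hat{\mathbf\Sigma};s,k)$. Let $k\ge2$ and let $d$ be a positive integer. If $d\le|T|$ and $dk^2\tau r_T\le2$, then*
$$\mathcal E_2(d,2)+\mathcal E_2(1,k)\ge dk^2\tau r_T/4,\tag{3.2}$$
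$$\mathcal E_F(d,2)+\mathcal E_F(1,k)\ge k^2\tau r_T\sqrt{d|T|/p}\,/6.\tag{3.3}$$
*If $d<p$ and $\tau(k^2+d)\le1$, then*
$$\mathcal E_1(d+1,2)+\mathcal E_1(1,k)\ge dk\tau r_{\max}/4.\tag{3.4}$$

*Proof.* Let $\varepsilon=\tau^2r_T^2/4=(\log p)/(4n_T^*)$, and let $\eta$ be Bernoulli with mean $\varepsilon$. We construct vectors $\mathbf X^0,\mathbf X^1$ that always agree outside $T$, and agree everywhere when $\eta=0$. Take $n$ independent copies of this coupling. The two observed data sets coincide with probability at least
$$(1-\varepsilon)^{n^*_T}\ge p^{-1/2}>2p^{-L}.$$
So with positive probability the data sets coincide and both error bounds hold. The sum of the two bounds is therefore at least $\|\operatorname{Cov}\mathbf X^0-\operatorname{Cov}\mathbf X^1\|_\omega$.

Below, $\zeta,\zeta_1,\zeta_2,\dots$ are uniform signs, and all random ingredients are independent. If $G\sim N(0,\nu)$ and $\nu+\varepsilon a^2\le1$, then
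$$\mathbb E(G+a\eta\zeta)^4=3\nu^2+6\nu\varepsilon a^2+\varepsilon a^4\le3+\varepsilon a^4.\tag{3.5}$$

For (3.2) and (3.3), choose $\lfloor|T|/d\rfloor$ disjoint sets $T_j\subseteq T$ of size $d$. Put $w=k^2\tau r_T/4$ and $\mathbf H=w\sum_j\mathbf 1_{T_j}\mathbf 1_{T_j}^\top$, so that $\|\mathbf H\|_2=wd\le1/2$. Let
$$\mathbf X^0\sim N(0,\mathbf I-\mathbf H),\qquad\mathbf X^1=\mathbf X^0+\eta\sqrt{w/\varepsilon}\,\sum_j\zeta_j\mathbf 1_{T_j}.$$
The law of $\mathbf X^0$ belongs to $\mathcal P(d,2)$. The vector $\mathbf X^1$ has covariance $\mathbf I$, and by (3.5) its fourth moments are at most $3+k^4/4\le k^4$. Its law thus belongs to $\mathcal P(1,k)$. Since $\|\mathbf H\|_F^2\ge w^2d|T|/(2p)$, both inequalities follow.

For (3.4), take $T=\{u\}$ with $r_T=r_{\max}$, and a set $V$ of $d$ other variables. Put $\mathbf y=\varepsilon^{-1/4}\mathbf 1_V$ and $\mathbf z=(k/2)\varepsilon^{-1/4}\mathbf 1_T$. Then $\varepsilon|\mathbf y+\mathbf z|^2\le1/2$. Let
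$$\mathbf G\sim N\big(0,\mathbf I-\varepsilon(\mathbf y+\mathbf z)(\mathbf y+\mathbf z)^\top\big),\qquad\mathbf X^0=\mathbf G+\eta\zeta\mathbf y,\qquad\mathbf X^1=\mathbf X^0+\eta\zeta\mathbf z.$$
Again $\operatorname{Cov}\mathbf X^1=\mathbf I$. The only nonzero off-diagonal covariances of $\mathbf X^0$ lie between $u$ and $V$, and they equal $-k\tau r_{\max}/4$. By (3.5), the two laws belong to $\mathcal P(d+1,2)$ and $\mathcal P(1,k)$. □

**Theorem 3.2.** *Suppose an estimator satisfies $\mathcal E_2(\hat{\mathbf\Sigma};s,2)\le As\tau/8$ for all $s\ge1$. Then, for $2\le k\le\tau^{-1/2}$,*
$$\mathcal E_2(\hat{\mathbf\Sigma};1,k)\ge\tfrac18\min\{\tau\Delta_A(k),1\}.$$

*Proof.* We may assume $\Delta_A(k)>0$. Let $T$ attain it, and put $a=k^2\tau r_T\in(A\tau,1]$ and $d=\min\{|T|,\lfloor2/a\rfloor\}$. Then $da\ge\min\{\tau\Delta_A(k),1\}$. By (3.2), the error is at least $da/4-Ad\tau/8\ge da/8$. □

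**Remark 3.1.** For $A\ge4$ we have $\Delta_A(2)=0$, so $\mathcal E_2(\hat{\mathbf\Sigma}^{A,2};s,2)\lesssim As\tau$. Theorem 3.2 shows that every estimator with such a guarantee pays the extra term of Theorem 3.1(ii), up to a constant factor in $A$. It does so even when $\mathbf\Sigma=\mathbf I$.

Now consider a sequence of patterns with $p\to\infty$ and $\log p=o(n^*_{\min})$, as in [6]. Call a sequence of estimators *adaptive in the norm $\omega$* if, for every fixed $k\ge2$,
$$C(k):=\limsup\ \sup_{s\ge1}\frac{\mathcal E_\omega(\hat{\mathbf\Sigma};s,k)}{\phi_\omega(s)\tau}<\infty .$$

**Theorem 3.3.** *Adaptive estimators exist if and only if $n^*_T/n^*_{\min}\to\infty$ for every sequence of sets $T\subseteq[p]$ such that*

*(i) $T\neq\emptyset$, in the case of the $l_1$ norm;*

*(ii) $|T|\to\infty$, in the case of the spectral norm;*

*(iii) $\liminf|T|/p>0$, in the case of the Frobenius norm.*

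*When they exist, $\hat{\mathbf\Sigma}^{1,\omega}$ is adaptive.*

*Proof.* Suppose the condition holds. It then also holds along subsequences, because we may take $T=[p]$ at the remaining indices.

In case (i), $r_{\max}\to0$. In case (ii), $\Delta_1(k)$ is bounded for each fixed $k$, since otherwise there would be a subsequence of sets with $|T|\to\infty$ and $r_T>k^{-2}$. In case (iii), $\bar r\to0$, since a set attaining $\bar r$ has $r_T\ge\bar r$ and $|T|/p\ge\bar r^2$. In each case Theorem 3.1 with $A=1$ eventually applies and gives $C(k)<\infty$.

Conversely, suppose that an adaptive sequence exists, and that $r_T$ is bounded away from zero along a subsequence of sets of the stated kind. For fixed $d$ and $k$, the relevant hypotheses of Lemma 3.2 eventually hold. In the three cases we obtain, respectively,
$$C(2)(d+1)+C(k)\ge ckd,\qquad C(2)d+C(k)\ge ck^2d,\qquad C(2)\sqrt d+C(k)\ge ck^2\sqrt d,$$
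with $c>0$ independent of $d$ and $k$. Choosing $k\ge2$ with $ck>C(2)$ and letting $d\to\infty$ gives a contradiction. □

Finally, we measure the cost of knowing only that $k\le K$. Define
$$R_\omega(K)=1\vee\inf_{\hat{\mathbf\Sigma}}\ \sup_{s\ge1,\ 2\le k\le K}\frac{\mathcal E_\omega(\hat{\mathbf\Sigma};s,k)}{\phi_\omega(s)k^2\tau}.$$

**Theorem 3.4.** *For every pattern and every $K\ge2$:*

*(i) if $K^4\tau\le1$, then $R_2(K)\asymp1\vee\max_{|T|\le K^2}|T|\sqrt{n^*_{\min}/n^*_T}$;*

*(ii) if $K^6\tau\le1$ and $K^8\le p$, then $R_F(K)\asymp1\vee K^2\max_T\sqrt{|T|\,n^*_{\min}/(p\,n^*_T)}$.*

*Proof.* (i) Put $\Psi=\max_{|T|\le K^2}|T|r_T$ and $A=2(1\vee\Psi)$. A set with $|T|>K^2$ has a subset of size $\lfloor K^2\rfloor$, so $r_T\le2\Psi/K^2$. Such a set does not contribute to $\Delta_A(k)$ when $k\le K$. Hence $\Delta_A(k)\le k^2\Psi\le K^4\le1/\tau$, and Theorem 3.1(ii) gives $R_2(K)\lesssim A$.

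For the lower bound, let $T$ attain $\Psi$, and apply (3.2) with $d=|T|$ and $k^2=4\vee d$. This gives $R_2(K)(4d+k^2)\ge k^2\Psi/4$, so $R_2(K)\ge\Psi/20$.

(ii) The upper bound is Theorem 3.1(iii) with $A=1\vee K^2\bar r$. For the lower bound we may assume $K^2\bar r\ge1$. A set $T$ attaining $\bar r$ then has $|T|\ge p\bar r^2\ge K^4$. Apply (3.3) with $d=\lfloor K^4\rfloor$ and $k=K$. This gives $5K^2R_F(K)\ge K^2\bar r\sqrt d/6$, so $R_F(K)\ge K^2\bar r/60$. □

**Remark 3.2.** Tuning the estimators of [5,6] with $K$ in place of $k$ costs a factor of order $K^2$ in their error bounds, whatever the pattern. Theorem 3.4 identifies how much of this factor can be recovered. Our benchmark is the rate of [6], and we do not claim that this rate is minimax for each individual pattern.

## 4. Convergence rates in terms of expectation

Let $R'_\omega(K)$ be defined like $R_\omega(K)$, with $\sup_{\mathcal P(s,k)}\mathbb E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_\omega$ in place of $\mathcal E_\omega$.

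**Theorem 4.1.** *Suppose $p\ge m^\xi$ for some $\xi>0$, and take $L=1+2/\xi$. Then the bounds of Theorem 3.1 also hold for $\sup_{\mathcal P(s,k)}\mathbb E\|\hat{\mathbf\Sigma}^{A,\omega}-\mathbf\Sigma\|_\omega$. Under the conditions of Theorem 3.4, for $\omega\in\{2,F\}$,*
$$R_\omega(K)/\sqrt{\log p}\lesssim R'_\omega(K)\lesssim R_\omega(K).$$

*Proof.* We always have $|\tilde\sigma_{uv}|\le8\tau^{-3}$ and $|\sigma_{uv}|\le\tau^{-1}$. Since $\tau^{-4}\le m^2\le p^{2/\xi}$, the event $\Omega^c$ contributes at most $9p^{1-L}\tau^{-3}\le9\tau$ to the expected error. This proves the upper bounds.

For the lower bound, repeat the first construction of Lemma 3.2 with $r_T$ replaced by $r_T/\sqrt{\log p}$. Then $\varepsilon=1/(4n_T^*)$, and the data sets coincide with probability at least $3/4$. Each error exceeds three times its mean with probability at most $1/3$. So the two expected errors sum to at least $\|\mathbf H\|_\omega/3$, and the proof of Theorem 3.4 applies. □

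**Remark 4.1.** The necessity in Theorem 3.3 is proved at the confidence level $1-p^{-L}$ used in [6]. In expectation, Theorem 4.1 leaves a gap of $\sqrt{\log p}$.

## 5. Examples

Statements about $R_2$ and $R_F$ below assume the conditions of Theorem 3.4(ii).

**Example 5.1** (Uniform missingness)**.** Let each entry be observed independently with probability $\rho$, where $\log p=o(n\rho^2)$. With probability tending to one, $n^*_{uu}\asymp n\rho$ and $n^*_{uv}\asymp n\rho^2$ for all $u\ne v$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{u\in T}n^*_{uu}\Big)^2\le n^*_T\sum_{u,v\in T}n^*_{uv}.$$
Together with $n_T^*\le n$, this yields $\rho^2\lesssim r_T^2\lesssim\rho^2+\rho/|T|$ for all $T$. Hence
$$R_2(K)\asymp R_F(K)\asymp1\vee\rho K^2 .$$
Fourth moments up to order $\rho^{-2}$ can therefore be left unknown at no cost. In each norm, adaptive estimators exist if and only if $\rho\to0$. In particular, they do not exist for complete data.

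**Example 5.2** (Equal pairwise sample sizes)**.** In the first pattern, index the samples by $\mathbb F_2^a$ and the variables by its nonzero elements, and put $S_{iu}=\langle i,u\rangle$. Then $n=4m$. In the second pattern, take $m$ complete samples and, for each variable, $m$ samples containing that variable alone.

Both patterns have $n^*_{uu}=2m$ and $n^*_{uv}=m$ for $u\ne v$. The first has $r_T\ge1/2$, so $R_2(K)\asymp R_F(K)\asymp K^2$, and adaptation fails in all three norms. The second has $r_T=(1+|T|)^{-1/2}$, so $R_2(K)\asymp K$ and $R_F(K)\asymp1$. It allows adaptation in the spectral and Frobenius norms, but not in the $l_1$ norm.

**Example 5.3** (Two-phase sampling)**.** Suppose $d\ge1$ expensive variables are observed in the same $m$ samples, while the others are observed in all $n$ samples, with $n/m\to\infty$. Then $r_T=1$ if $T$ contains only expensive variables, and $r_T=\sqrt{m/n}$ otherwise. Adaptation is impossible in the $l_1$ norm. It is possible in the spectral norm if and only if $d$ is bounded, and in the Frobenius norm if and only if $d=o(p)$.

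## 6. Conclusions

The rate of a generalized pilot estimator is governed by the samples in which two variables are both observed. Whether it can be thresholded without a known moment bound is governed by the samples in which at least one variable of a set is observed. We characterized the patterns that allow this under three norms, and found the exact order of the cost of a loose bound under two of them.

The exact cost under the $l_1$ norm remains open, as does the removal of the factor $\sqrt{\log p}$ in Theorem 4.1.
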